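# A descent lemma for order-preserving proximal maps: which regularized Poisson problems can be accelerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods with entropic kernels solve Poisson linear inverse problems with any convex regularizer at the rate $O(1/k)$, and need no Lipschitz constant. We ask whether this rate can be improved uniformly in the matrix and in the regularizer. It can when the regularizer is submodular, as are total variation on a graph and all convex pairwise-difference priors. A new descent lemma then gives a method that reaches accuracy $\varepsilon$ per photon count in $O(\varepsilon^{-1/2})$ matrix-vector products and proximal steps, up to logarithmic factors. The bound involves no matrix norm, background level or regularization weight. For general convex regularizers, acceleration is impossible. Every randomized method that makes $k$ proximal steps with separable kernels has worst-case error $\Omega(1/(k\log k))$, even if it knows the likelihood completely and chooses its kernels adaptively.

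*Key words:* first-order methods, descent lemma, Bregman distance, acceleration, submodularity, total variation, Poisson linear inverse problems, lower complexity bounds

*MSC subject classification:* 90C25, 90C60, 65K05

## 1. Introduction

Emission tomography, microscopy and astronomy all recover a nonnegative image $x$ from counts $b\simeq Ax$, where $A$ has nonnegative entries. The standard model is

$$(\mathcal E)\qquad \min\{\Phi(x):=f(x)+g(x):\ x\in\mathbb R^n_+\},$$

where $f$ is a convex regularizer. The fidelity term $g$ is either the Poisson term $\mathrm{KL}(b,Ax)$ or its reverse $\mathrm{KL}(Ax,b)$. Neither has a Lipschitz gradient.

Bauschke, Bolte and Teboulle [4] replaced Lipschitz continuity by the convexity of $Lh-g$ for a suitable kernel $h$; see also [14]. They obtained the rate $O(1/k)$ for their NoLips algorithm and took $(\mathcal E)$ as its main application. They closed by asking for accelerated versions.

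In the black-box setting the answer is negative. Dragomir, Taylor, d'Aspremont and Bolte [9] showed that $1/k$ is optimal when the kernel is arbitrary. Aguirre and Ostrovskii [1] proved a lower bound of the same order for the entropy. Their hard functions are not of the form above, so these results do not settle $(\mathcal E)$.

Positive results have constants that depend on the instance. A positive background makes $\nabla g$ Lipschitz, with a constant that blows up as the background vanishes [12]. The accelerated Bregman methods of [11, 18, 21] have $O(1/k^2)$ bounds containing a gain or distortion factor, which depends on the problem or on the run. As far as we know, the guarantees that are uniform in $A$ and allow a nonsmooth coupling such as total variation remain of order $1/k$, up to logarithms [4, 7, 8, 15].

**Contribution and Outline.** We show that an order property of $f$ suffices to accelerate $(\mathcal E)$, and that convexity alone does not.

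- Section 2 introduces this property and proves a descent lemma adapted to it. Section 3 gives the resulting algorithm.
- Section 4 proves an $O(1/k^2)$ rate for both fidelity terms, with logarithmically many proximal steps per iteration. Take, for instance, the Poisson problem with equal column sums and a graph total variation penalty of any weight. Then accuracy $\varepsilon\|b\|_1$ costs
$$O\big(\varepsilon^{-1/2}\log^{3/2}(2n/\varepsilon)+\log^{5/2}(2n/\varepsilon)\big)$$
proximal steps and products with $A$ and $A^T$.
- Section 5 shows that for general convex $f$ the optimal rate of separable proximal methods is $1/k$, up to logarithms.

**Notation.** Inequalities between vectors, $x\vee y$, $x\wedge y$ and $x_+$ are componentwise. We write $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$, and
$$\mathrm{kl}(s,t)=s\log(s/t)-s+t,\qquad \mathrm{KL}(u,v)=\sum_j\mathrm{kl}(u_j,v_j).$$
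The function $\mathrm{kl}$ is convex and satisfies the log-sum inequality

$$\mathrm{kl}(\langle a,u\rangle,\langle a,v\rangle)\le\sum_j a_j\,\mathrm{kl}(u_j,v_j),\qquad a\ge0. \tag{1}$$

The rows of $A$ are $a_i$, and $r=A^T\mathbf 1$ is its vector of column sums.

## 2. A Second Look at the Accelerated Step

The interior accelerated scheme of Auslender and Teboulle [2] keeps two points $x,z$. It linearizes $g$ at $(1-\theta)x+\theta z$, makes a long proximal step from $z$ to $z^+$, and sets $x^+=(1-\theta)x+\theta z^+$. The linearization treats $Az$ as a forecast of $Az^+$. To reach the rate $1/k^2$, the cost of a wrong forecast must be of order $\theta^2D_h(z^+,z)$. For the entropy, the descent lemma of [4] only gives order $\theta D_h(z^+,z)$.

**Main Observation.** Only one kind of wrong forecast is expensive: a row in which $\langle a_i,z^+\rangle$ is much larger than $\langle a_i,z\rangle$. We can raise the linearization point in such rows and repeat the step. In general this may overload other rows. If the proximal map preserves order, however, every repetition lowers every coordinate. A decreasing sequence of trials can be averaged with doubling weights, because each trial then contributes no more than all its predecessors together.

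### 2.1. The Problem and Blanket Assumptions

We work first on a box, and remove it in Corollary 1.

**Assumption A.**

(i) $A\in\mathbb R_+^{m\times n}$ has no zero row or column, and $b\in\mathbb R^m_{++}$.

(ii) $g(x)=\sum_i\varphi_i(\langle a_i,x\rangle)$, where $\varphi_i$ is $C^2$ on $(0,\infty)$ and $s\mapsto s\varphi_i''(s)$ is positive and nonincreasing.

(iii) $f:\mathbb R^n_+\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex.

(iv) $C=\{x:\underline x\le x\le\overline x\}$, where $0<\underline x\le\overline x\le e^\Lambda\underline x$ and $\Lambda\ge1$. A point $x^0\in C\cap\operatorname{dom}f$ is given.

Item (ii) covers the Poisson term, for which $s\varphi_i''(s)=b_i/s$. It also covers the reverse term, for which $s\varphi_i''(s)=1$.

### 2.2. An Order Condition on the Regularizer

The condition we need is submodularity:

$$\text{(SM)}\qquad f(x\vee y)+f(x\wedge y)\le f(x)+f(y)\qquad\forall x,y\in\mathbb R^n_+ .$$

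We use it only through the following case of Topkis's theorem [19].

**Lemma 1 (Order preservation).** *Assume* (SM). *Let $\psi$ be separable, continuous and strictly convex on $C$. Let $v(\xi)$ minimize $f+\psi+\langle\xi,\cdot\rangle$ over $C$. If $\xi\le\xi'$, then $v(\xi')\le v(\xi)$.*

*Proof.* Put $v=v(\xi)$, $v'=v(\xi')$ and $\Psi=f+\psi$, which is submodular on $C$. Then
$$\begin{aligned}&\Psi(v\vee v')+\langle\xi,v\vee v'\rangle+\Psi(v\wedge v')+\langle\xi',v\wedge v'\rangle\\&\qquad\le\Psi(v)+\langle\xi,v\rangle+\Psi(v')+\langle\xi',v'\rangle+\langle\xi-\xi',(v'-v)_+\rangle .\end{aligned}$$
The last term is nonpositive. Hence $v\wedge v'$ is optimal for $\xi'$, and uniqueness gives $v\wedge v'=v'$. ■

**Example 1.** Condition (SM) is stable under sums and positive multiples. It holds for the following functions.

- **Separable terms.** Here (SM) is an equality. This covers the $\ell^1$ and Tikhonov regularizers of [4].
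- **Pairwise differences** $\psi(x_j-x_{j'})$, with $\psi$ convex. The differences at $x\vee y$ and $x\wedge y$ lie between those at $x$ and $y$, and have the same sum. This covers graph total variation $\sum\mu_{jj'}|x_j-x_{j'}|$, quadratic and Huber roughness penalties, and monotonicity or Lipschitz constraints.
- **Convex positively homogeneous functions of two coordinates**, such as the relative difference prior [17]. For incomparable $x,y\in\mathbb R^2_+$, one has $x\vee y=sx+ty$ and $x\wedge y=(1-s)x+(1-t)y$ with $s,t\in[0,1]$. Sublinearity gives (SM).
- **Lovász extensions** of submodular set functions, by their representation as integrals over level sets [3].

### 2.3. A Descent Lemma for Decreasing Trials

For an integer $T\ge1$, define the doubling weights

$$\alpha_0=2^{-T},\qquad\alpha_l=2^{l-1-T}\quad(1\le l\le T). \tag{2}$$

They sum to one, and $\alpha_l=\alpha_0+\dots+\alpha_{l-1}$ for $l\ge1$.

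The next lemma concerns a single row. We write $\ell_s(t)=\varphi(s)+\varphi'(s)(t-s)$ for the tangent of $\varphi$ at $s$.

**Lemma 2 (Descent lemma for decreasing trials).** *Let $\varphi$ be as in Assumption* A(ii). *Let $p,q>0$, $\theta\in(0,1)$ and $q_0\ge q_1\ge\dots\ge q_T\ge0$. Set*
$$w=(1-\theta)p,\qquad\kappa=w\varphi''(w),\qquad\bar q=\sum_l\alpha_lq_l,$$
$$y_l=w+\theta q+4\theta\sum_{l'<l}\alpha_{l'}\big(q_{l'}-\tfrac32q\big)_+ .$$
*Then*

$$\varphi(w+\theta\bar q)\le(1-\theta)\varphi(p)+\theta\sum_l\alpha_l\ell_{y_l}(q_l)+10\,\theta^2\kappa\sum_l\alpha_l\,\mathrm{kl}(q_l,q)+\varphi''(w)(\theta\alpha_0q_0)^2. \tag{3}$$

*Proof.* The derivative of $s\mapsto\ell_s(0)$ is $-s\varphi''(s)$. Hence

$$\ell_s(0)-\ell_{s'}(0)\le\kappa(s'-s)\qquad\text{for }w\le s\le s'. \tag{4}$$

Put $y=y_0=w+\theta q$, and define
$$G(t)=\varphi(y+t)-\ell_y(y+t),\qquad S=(1-\theta)\big(\varphi(p)-\ell_y(p)\big)\ge0 .$$
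The function $G$ is convex and nonnegative, with $G(0)=0$. Since $\varphi''$ is nonincreasing, so is $G(t)/t^2=\int_0^1(1-s)\varphi''(y+st)\,ds$. Therefore

$$G(t)\le\Big(\frac t{\theta q}\Big)^2G(-\theta q)\qquad\text{for }t\ge-\theta q. \tag{5}$$

Since $\ell_y$ is affine, we also have, for $t\ge0$,

$$\varphi(w+\theta t)-(1-\theta)\varphi(p)-\theta\ell_y(t)=G(\theta(t-q))-S. \tag{6}$$

*Step 1: a trial equal to zero.* By convexity,
$$\varphi(w)=(1-\theta)\ell_w(p)+\theta\ell_w(0)\le(1-\theta)\varphi(p)+\theta\ell_w(0).$$
Taking $t=0$ in (6) and using (4), we get

$$G(-\theta q)-S\le\theta\big(\ell_w(0)-\ell_y(0)\big)\le\theta^2\kappa q. \tag{7}$$

*Step 2: splitting off the excess.* Write $q_l=q_l'+e_l$ with $q'_l=\min\{q_l,\frac32q\}$. Define $\nu\in[-1,\frac12]$ and $E_l$ by
$$\sum_l\alpha_lq_l'=(1+\nu)q,\qquad E_l=\theta\sum_{l'\le l}\alpha_{l'}e_{l'},\qquad E_{-1}=0 .$$
Then $\theta(\bar q-q)=\theta\nu q+E_T$ and $y_l=y+4E_{l-1}$.

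If $\nu\le0$, the point $\theta\nu q+E_T$ lies between $\theta\nu q$ and $E_T$. By (5) and convexity,
$$G(\theta\nu q+E_T)\le G(\theta\nu q)+G(E_T)\le\nu^2G(-\theta q)+\tfrac12G(2E_T).$$
If $\nu>0$, then
$$G(\theta\nu q+E_T)\le\tfrac12G(2\theta\nu q)+\tfrac12G(2E_T)\le2\nu^2G(-\theta q)+\tfrac12G(2E_T).$$
In both cases the coefficient of $G(-\theta q)$ is at most $\min\{1,2\nu^2\}$. As $S\ge0$, (6) and (7) give

$$\varphi(w+\theta\bar q)-(1-\theta)\varphi(p)-\theta\ell_y(\bar q)\le2\theta^2\kappa\nu^2q+\tfrac12G(2E_T). \tag{8}$$

*Step 3: the raised tangents absorb the excess.* By (4) and $q_l\ge e_l$,
$$\ell_{y_l}(q_l)-\ell_y(q_l)=\ell_{y_l}(0)-\ell_y(0)+G'(4E_{l-1})q_l\ge-4\kappa E_T+G'(4E_{l-1})e_l .$$
The sequence $(e_l)$ is nonincreasing. For $l\ge1$, (2) thus gives $\theta\alpha_le_l\le E_{l-1}$, that is, $E_l\le2E_{l-1}$. Consequently
$$\theta\alpha_le_l\,G'(4E_{l-1})\ge(E_l-E_{l-1})\,G'(2E_l)\ge\tfrac12G(2E_l)-\tfrac12G(2E_{l-1}).$$
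Summing over $l$, we obtain

$$\theta\sum_l\alpha_l\ell_{y_l}(q_l)-\theta\ell_y(\bar q)\ge\tfrac12G(2E_T)-\tfrac12G(2E_0)-4\theta\kappa E_T. \tag{9}$$

Moreover, $\frac12G(2E_0)\le\varphi''(w)E_0^2\le\varphi''(w)(\theta\alpha_0q_0)^2$.

*Step 4: comparison with the entropy.* After subtracting (9) from (8), it remains to show that
$$2\nu^2q+4\sum_l\alpha_le_l\le10\sum_l\alpha_l\,\mathrm{kl}(q_l,q).$$
The function $\mathrm{kl}(\cdot,q)$ has second derivative at least $2/(3q)$ on $(0,\frac32q]$. Beyond $\frac32q$ its slope is at least $\log\frac32>\frac25$. Hence
$$\mathrm{kl}(q_l,q)\ge\frac{(q_l'-q)^2}{3q}+\frac25e_l .$$
Jensen's inequality gives $\nu^2q\le\sum_l\alpha_l(q_l'-q)^2/q$, which completes the proof. ■

## 3. The Accelerated Algorithm

We apply the rule of Lemma 2 to all rows at once. We write $\varphi'(y)$ for the vector $(\varphi_i'(y_i))_i$.

> **Ordered NoLips Algorithm**
>
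> **0. Input.** A nonincreasing sequence $\theta_k\in(0,\frac12]$.
>
> **1. Initialization.** Set $z^0=x^0$.
>
> **2. Recursion.** For $k=1,2,\dots$, put $\theta=\theta_k$ and $T=\lceil\log_2(e^\Lambda/\theta)\rceil$, and take the weights (2). Set
> $$w=(1-\theta)Ax^{k-1},\qquad q=Az^{k-1},\qquad y^0=w+\theta q,$$
> $$\kappa_i=w_i\varphi_i''(w_i),\qquad h_k(v)=\sum_j(A^T\kappa)_j\,v_j\log v_j .$$
> For $l=0,\dots,T$, compute
> $$v^l=\operatorname*{argmin}_{v\in C}\big\{f(v)+\langle A^T\varphi'(y^l),v\rangle+10\,\theta D_{h_k}(v,z^{k-1})\big\}, \tag{10}$$
> $$y^{l+1}=y^l+4\theta\alpha_l\big(Av^l-\tfrac32q\big)_+ .$$
> Finally, set $z^k=\sum_l\alpha_lv^l$ and $x^k=(1-\theta)x^{k-1}+\theta z^k$.

The objective in (10) is lsc and strictly convex on a compact set. So the method is well defined, and its iterates stay in $C\cap\operatorname{dom}f$.

**Cost of an iteration.** Each trial needs one product with $A^T$, one with $A$, and one proximal step with a weighted entropy. For graph total variation, that step can be computed by parametric maximum flows [5, 13]. If $Av^0\le\frac32q$, all trials coincide and one step suffices.

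**Remark 1.** The outer recursion is that of [2]. Raising the prices of overloaded rows and averaging the responses is a familiar device for packing linear programs [10, 22]. In the Poisson case, $A^T\kappa$ is a multiple of the correction factor $A^T(b/Ax)$ of the EM algorithm. The new element is Lemma 2, which turns order preservation into the factor $\theta^2$.

## 4. Analysis of the Algorithm: Complexity

In this section we assume A and (SM). Let $u$ minimize $\Phi$ over $C$, and put $\Delta_k=\Phi(x^k)-\Phi(u)\ge0$.

**Lemma 3 (Descent inequality).** *At iteration $k$, with $\theta=\theta_k$,*

$$\Delta_k+10\theta^2D_{h_k}(u,z^k)+\theta\sum_iS_i\le(1-\theta)\Delta_{k-1}+10\theta^2D_{h_k}(u,z^{k-1})+\theta^4\sum_i\varphi_i''(w_i)\langle a_i,\underline x\rangle^2, \tag{11}$$

*where $S_i=\sum_l\alpha_lD_{\varphi_i}(\langle a_i,u\rangle,y_i^l)\ge0$.*

*Proof.* The vectors $y^l$ are nondecreasing in $l$, and hence so are the vectors $A^T\varphi'(y^l)$. Lemma 1 gives $v^0\ge\dots\ge v^T$. Thus Lemma 2 applies to each row, with $q_l=\langle a_i,v^l\rangle$.

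Let $g_l(v)$ be the sum over $i$ of the tangents of $\varphi_i$ at $y^l_i$, evaluated at $\langle a_i,v\rangle$. Our choice of $T$ gives $\alpha_0v^0\le\theta\underline x$. Summing (3) over the rows and using (1), we get

$$g(x^k)\le(1-\theta)g(x^{k-1})+\theta\sum_l\alpha_l\big(g_l(v^l)+10\theta D_{h_k}(v^l,z^{k-1})\big)+\theta^4\sum_i\varphi_i''(w_i)\langle a_i,\underline x\rangle^2. \tag{12}$$

The optimality condition for (10) and the three points identity [6] give
$$(f+g_l)(v^l)+10\theta D_{h_k}(v^l,z^{k-1})\le(f+g_l)(u)+10\theta\big(D_{h_k}(u,z^{k-1})-D_{h_k}(u,v^l)\big).$$
Multiply by $\theta\alpha_l$, sum over $l$, and combine with (12). To conclude, use $\sum_l\alpha_lg_l(u)=g(u)-\sum_iS_i$ together with the convexity inequalities
$$f(x^k)\le(1-\theta)f(x^{k-1})+\theta\sum_l\alpha_lf(v^l),\qquad D_{h_k}(u,z^k)\le\sum_l\alpha_lD_{h_k}(u,v^l).\qquad■$$

For the reverse term the kernel does not depend on $k$, and the rate follows at once.

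**Theorem 1 (Reverse Kullback–Leibler term).** *Let $g(x)=\mathrm{KL}(Ax,b)$, $h(x)=\sum_jr_jx_j\log x_j$ and $\theta_k=2/(k+3)$. Then, for $k\ge1$,*
$$\Delta_k\le\frac{8\Delta_0+40D_h(u,x^0)+12\|A\underline x\|_1}{(k+3)^2}.$$

*Proof.* Here $h_k=h$, and the last term of (11) is at most $2\theta_k^4\|A\underline x\|_1$. Divide (11) by $\theta_k^2$ and sum over the iterations. Use $(1-\theta_1)/\theta_1^2=2$, the bound $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge2$, and $\sum_k\theta_k^2\le4/3$. ■

For the Poisson term the kernel changes at each iteration. The terms $S_i$ in (11) pay for this change.

**Theorem 2 (Poisson term).** *Let $g(x)=\mathrm{KL}(b,Ax)$. Set*
$$J=\lceil39\sqrt\Lambda\,\rceil,\qquad k_0=\lceil\Lambda J/3\rceil,\qquad\theta_k=\frac3{J+(k-k_0)_+}.$$
*Then, for $k\ge k_0$,*
$$\Delta_k\le\frac{4050\,\Lambda\,\big(\|b\|_1+e^{-\Lambda}\Delta_0\big)}{(k-k_0+J)^2}.$$

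*Proof.* Note that $\theta_k\le1/(13\sqrt\Lambda)$, so that $10/(1-\theta_k)^2\le12$. Put $p^k=Ax^k$. For $z\in C$, let
$$K_i(z)=\sum_ja_{ij}\,\mathrm{kl}(u_j,z_j)\le\Lambda\langle a_i,u\rangle+\langle a_i,z\rangle .$$
Then $D_{h_k}(u,z)=\sum_ib_iK_i(z)/\big((1-\theta_k)p_i^{k-1}\big)$. Define
$$W_k=\Delta_k+\frac{10\,\theta_{k+1}^2}{(1-\theta_{k+1})^2}\sum_i\frac{b_iK_i(z^k)}{p_i^k}.$$

*Step 1: a recursion for $W_k$.* Write $\theta=\theta_k$. The last term of (11) is at most $4\theta^4\|b\|_1$. Since $\theta_{k+1}\le\theta$, Lemma 3 gives

$$W_k\le(1-\theta)W_{k-1}+4\theta^4\|b\|_1+\sum_i\Big(12\theta^2b_iK_i(z^k)\,\delta_i-\theta S_i\Big), \tag{13}$$

where $\delta_i=\big(1/p_i^k-(1-\theta)/p_i^{k-1}\big)_+$. Since $p_i^k\ge(1-\theta)p_i^{k-1}$, we have $\delta_i\le2\theta/p_i^k$.

Consider a row with $\delta_i>0$. Then $p_i^{k-1}>(1-\theta)p_i^k$, so
$$\theta\langle a_i,z^k\rangle=p_i^k-(1-\theta)p_i^{k-1}\le2\theta p_i^k .$$
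We also have $\theta z^{k-1}\le x^{k-1}$. For $k=1$ this holds because $z^0=x^0$, and for $k\ge2$ because $\theta_k\le\theta_{k-1}$. It follows that, for every $l$,
$$y_i^l\le(1-\theta)p_i^{k-1}+\theta\langle a_i,z^{k-1}\rangle+4\theta\langle a_i,z^k\rangle\le\Big(1+\frac1{1-\theta}+8\theta\Big)p_i^k\le3p_i^k .$$
Now
$$D_{\varphi_i}(s,y)=b_i\Big(\frac sy-1-\log\frac sy\Big)\ge b_i\Big(\frac s{2y}-\log2\Big).$$
Hence $b_i\langle a_i,u\rangle/p_i^k\le6S_i+4.2\,b_i$, and
$$12\theta^2b_iK_i(z^k)\,\delta_i\le24\theta^3\big(6\Lambda S_i+4.2\Lambda b_i+2b_i\big)\le\theta S_i+149\Lambda\theta^3b_i .$$
The last inequality uses $144\Lambda\theta^2\le1$ and $\Lambda\ge1$. The resulting bound is trivial for rows with $\delta_i=0$. Therefore (13) yields

$$W_k\le(1-\theta_k)W_{k-1}+150\Lambda\theta_k^3\|b\|_1. \tag{14}$$

*Step 2: solving the recursion.* Put $M=\|b\|_1+e^{-\Lambda}\Delta_0$. Since $u\le e^\Lambda x^0$,
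$$W_0\le\Delta_0+12\theta_1^2(\Lambda e^\Lambda+1)\|b\|_1\le e^\Lambda M .$$
For $k\le k_0$ we have $\theta_k=3/J$, and $(1-3/J)^{k_0}\le e^{-\Lambda}$. Using (14) and $J^2\le1600\Lambda$, we obtain
$$W_{k_0}\le M+\frac{1350\Lambda M}{J^2}\le\frac{4050\Lambda M}{J^2}.$$
For $k>k_0$, put $j=k-k_0+J$, so that $\theta_k=3/j$. The bound $W_k\le4050\Lambda M/j^2$ follows from (14) by induction, because
$$\frac{1-3/j}{(j-1)^2}+\frac1{j^3}\le\frac1{j^2}.$$
Finally, $\Delta_k\le W_k$. ■

We now return to the Poisson problem on the whole orthant, under the normalization

$$\text{(N)}\qquad f\ge0,\qquad x^0>0,\qquad\langle r,x^0\rangle=\|b\|_1,\qquad f(x^0)\le\|b\|_1 .$$

Put
$$\rho=\frac{\|b\|_1}{\min_jr_jx_j^0},\qquad R=2\rho(2+\log\rho).$$
Suppose that $f\ge0$ vanishes on constant images, as total variation does. Then (N) holds for a constant $x^0$, whatever the regularization weight. In that case $\rho=\|r\|_1/\min_jr_j$, which is $n$ when the column sums are equal.

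For $0\ne x\ge0$, let $t=\langle r,x\rangle/\|b\|_1$. Then $x\le t\rho x^0$, and so
$$\Phi(x)-\Phi(x^0)\ge\|b\|_1\big(t-2-\log(t\rho)\big).$$
Since $t-\log t\ge\max\{1,t/2\}$, we deduce, without using (SM), that

$$\Phi(x^0)-\inf\Phi\le(1+\log\rho)\|b\|_1,\qquad\Phi(x)\le\Phi(x^0)\ \Rightarrow\ x\le Rx^0. \tag{15}$$

In particular, $(\mathcal E)$ has a solution $x^*\le Rx^0$.

**Corollary 1 (Complexity of the regularized Poisson problem).** *Assume* (N), *and let $\varepsilon\in(0,1)$. On a suitable box, the algorithm finds $x$ with $\Phi(x)-\Phi(x^*)\le\varepsilon\|b\|_1$ using*
$$O\Big(\varepsilon^{-1/2}\log^{3/2}\frac{2\rho}\varepsilon+\log^{5/2}\frac{2\rho}\varepsilon\Big)$$
*proximal steps and products with $A$ and $A^T$. The implied constant is absolute.*

*Proof.* Take $\tau=\varepsilon/(2+2\log\rho)$, $\underline x=\tau x^0$ and $\overline x=Rx^0$. Then $\Lambda=\log(R/\tau)=O(\log(2\rho/\varepsilon))$. The point $(1-\tau)x^*+\tau x^0$ lies in $C$. By convexity and (15),
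$$\Phi(u)\le\Phi(x^*)+\tfrac\varepsilon2\|b\|_1,\qquad e^{-\Lambda}\Delta_0\le\|b\|_1 .$$
By Theorem 2, $O(\Lambda^{3/2}+\sqrt{\Lambda/\varepsilon})$ iterations give $\Delta_k\le\frac\varepsilon2\|b\|_1$. Each of them has $O(\Lambda)$ trials. ■

## 5. General Convex Regularizers

### 5.1. Separable Proximal Methods: Some Background

A *separable query* is a function $\psi(x)=\sum_j\psi_j(x_j)$. Each $\psi_j:[0,\infty)\to(-\infty,\infty]$ must be proper, lsc, coercive, and strictly convex on its domain. The oracle returns the minimizer $x$ of $f+\psi$, together with $f(x)$ and $\partial f(x)$.

A *separable proximal method* knows $A$ and $b$, and may use randomness and unlimited computation. It learns about $f$ only through such queries.

This model includes subgradient evaluations, obtained by taking $\psi$ to be the indicator of a point. It includes proximal steps for the Shannon and Burg entropies and for any variable diagonal metric. It therefore covers the algorithm of Section 3, and every primal-dual or alternating direction scheme that handles $f$ through such steps.

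The rate $1/k$ is attainable in this model for every convex $f$. For the reverse term, this is [4, Corollary 1 and Lemma 8]. For the Poisson term it is attained by the penalized EM iteration
$$x^{k+1}=\operatorname*{argmin}_{v>0}\Big\{f(v)+\langle r,v\rangle-\sum_jx_j^kc_j^k\log v_j\Big\},\qquad c^k=A^T(b/Ax^k).$$
The estimate below is in substance due to Csiszár and Tusnády [7]; see also [15]. We include a proof to state the constant.

**Proposition 1.** *Under* (N), *this iteration satisfies $\Phi(x^k)-\Phi(x^*)\le(2+\log R)\|b\|_1/k$.*

*Proof.* Put $F=f+\langle r,\cdot\rangle$ and $g_0=-\sum_ib_i\log\langle a_i,\cdot\rangle$. Then $\Phi$ differs from $F+g_0$ by a constant. By Jensen's inequality, each step minimizes, up to a constant, a majorant of $\Phi$ that is tight at $x^k$. So $\Phi(x^k)$ is nonincreasing, and $x^k\le Rx^0$ by (15).

Let $\pi_{ij}=b_ia_{ij}x_j^*/\langle a_i,x^*\rangle$. The vector $(x_j^kc_j^k/x_j^{k+1})_j$ belongs to $\partial F(x^{k+1})$. Using $1-s\le-\log s$, we get
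$$\begin{aligned}F(x^{k+1})-F(x^*)&\le\sum_{i,j}\pi_{ij}\Big(1-\frac{x_j^k\langle a_i,x^*\rangle}{x_j^{k+1}\langle a_i,x^k\rangle}\Big)\\&\le\sum_{i,j}\pi_{ij}\log\frac{x_j^{k+1}}{x_j^k}+g_0(x^*)-g_0(x^k).\end{aligned}$$
Summing over the iterations gives
$$k\big(\Phi(x^k)-\Phi(x^*)\big)\le\|b\|_1\log R+g_0(x^k)-g_0(x^0).$$
Finally, $g_0(x^k)-g_0(x^0)\le F(x^0)\le2\|b\|_1$. ■

### 5.2. A Lower Bound for a Known Likelihood

**Theorem 3 (No acceleration for general regularizers).** *Let $k\ge1$ and $d=2\lceil\log_2(k+1)\rceil+8$. There exist*

- *a dimension $n$ bounded by a polynomial in $k$,*
- *a zero-one matrix $A$ with unit column sums, and $b>0$ with $\|b\|_1=1$,*
- *a random polyhedral convex function $f:\mathbb R^n_+\to[0,1]$,*

*with the following property. For either fidelity term, the output $\hat x\ge0$ of any separable proximal method that makes $k$ queries satisfies*
$$\Phi(\hat x)-\min\Phi\ge\frac1{12(k+1)d}$$
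*with probability at least $9/10$.*

These instances satisfy (N) with $\rho=n$. The bound thus matches Proposition 1 up to a factor $O(\log^2(k+1))$.

The proof uses a maximum of shifted pieces, as in [16]. It randomizes and truncates them, as is done for Euclidean proximal oracles in [20]. The additional idea is that a separable kernel cannot distinguish random rows of an image from random columns, whereas the likelihood can.

**The instance.** Set
$$N=(k+1)d,\qquad B=288N^3,\qquad m=100(NB)^2,\qquad\gamma=\frac1{NBm},\qquad\eta=\frac1{24N}.$$
Then $N\ge20$, $2^d>16N$ and $NB/m\le\eta$.

The unknown $x$ is an $m\times m$ image, so $n=m^2$. The vector $Ax$ lists its row sums, and $b_i=1/m$. A *line* is a row or a column of the image. The *coverage* of a line is the mean of $\min\{x_j/\gamma,1\}$ over its pixels.

For each *level* $s=1,\dots,N$, draw $B$ rows and $B$ columns, all uniformly and independently. Let $H_s(x)$ be the mean coverage of these rows, and $U_s(x)$ that of these columns. Both are concave functions with values in $[0,1]$. Define
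$$V_s=1-\frac s{2N}-U_s-\sum_{s'\le s}H_{s'},\qquad f_\nu=\frac1N\max\{0,V_1,\dots,V_\nu\},\qquad f=f_N .$$

Let $\Omega$ be the event that all the drawn lines are distinct. Its probability is at least $1-(NB)^2/m=0.99$. On $\Omega$, consider the image equal to $\gamma$ on the drawn columns and to zero elsewhere. It satisfies $Ax=b$ and $U_s(x)=1$ for all $s$. Hence $\min\Phi=0$ on $\Omega$.

**Lemma 4 (One query reveals at most $d$ levels).** *Let $\nu+d\le N$. Fix the lines of levels at most $\nu$, and fix a separable query $\psi$. Outside an event of conditional probability at most $100N^2e^{-N}$, the oracles for $f$ and $f_{\nu+d}$ give the same answer whenever $\Omega$ holds.*

*Proof.* For $t\in[0,1]$, let $X_j(t)$ minimize $\psi_j-t\min\{\cdot,\gamma\}$. This minimizer is unique, and it is continuous and nondecreasing in $t$. Let $\pi(t)$ be the mean of $\min\{X_j(t)/\gamma,1\}$ over all pixels. It is the expected coverage, in the image $X(t)$, of a random row and also of a random column.

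Choose a grid in $[0,1]$, including both endpoints, with at most $24N+1$ points and with increments of $\pi$ at most $\eta$. Apply Hoeffding's inequality with tolerance $\eta$ at the grid points, and use monotonicity between them. Except with probability
$$2N(24N+1)\cdot2e^{-2B\eta^2}\le100N^2e^{-N},$$
we obtain

$$|H_s(X(t))-\pi(t)|\le2\eta,\qquad|U_s(X(t))-\pi(t)|\le2\eta\qquad\forall s>\nu,\ \forall t\in[0,1]. \tag{16}$$

Assume (16) and $\Omega$, and let $x$ minimize $f_{\nu+d}+\psi$. Each $V_s$ extends to a finite convex function on $\mathbb R^n$, so the usual subdifferential rules apply. They provide multipliers $\lambda_1,\dots,\lambda_{\nu+d}\ge0$ with the following properties:

- their sum is at most one;
- $x$ minimizes $\psi+\frac1N\sum_s\lambda_sV_s$;
- $\lambda_s>0$ implies $V_s(x)=Nf_{\nu+d}(x)$.

Put $\lambda_s=0$ for $s>\nu+d$.

The function in the second property is separable, and $NBm\gamma=1$. Consider a pixel $j$ that lies on exactly one drawn line. If that line is a column of level $s$, then $x_j=X_j(\lambda_s)$. If it is a row of level $s$, then $x_j=X_j(\sum_{s'\ge s}\lambda_{s'})\ge X_j(\lambda_s)$. The remaining pixels form a fraction $NB/m\le\eta$ of each drawn line. Hence (16) gives

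$$|U_s(x)-\pi(\lambda_s)|\le3\eta,\qquad H_s(x)\ge U_s(x)-6\eta\qquad\forall s>\nu. \tag{17}$$

Suppose that $\lambda_s>0$ for all $\nu<s\le\nu+d$. Then $V_s(x)=V_{s+1}(x)$ for $\nu<s<\nu+d$, and so
$$U_s(x)=U_{s+1}(x)+H_{s+1}(x)+\frac1{2N}\ge2U_{s+1}(x)+\frac1{4N}.$$
This forces $U_{\nu+1}(x)\ge2^{d-2}/(4N)>1$, which is impossible.

Thus $\lambda_{s'}=0$ for some $\nu<s'\le\nu+d$. For every $s>\nu+d$, (17) then gives
$$V_{s'}(x)-V_s(x)\ge\frac1{2N}+U_s(x)-U_{s'}(x)\ge\frac1{2N}-6\eta>0 .$$
So $f=f_{\nu+d}$ near $x$. By convexity, $x$ also minimizes $f+\psi$, and the two answers coincide. ■

*Proof of Theorem 3.* Fix the random choices of the method. Run it against a modified oracle that answers the $t$-th query using $f_{td}$. In this run, the $t$-th query depends only on the levels up to $(t-1)d$.

By Lemma 4, except with probability $0.01+100kN^2e^{-N}\le0.02$, the event $\Omega$ holds and all the modified answers are the true ones. The two runs then have the same output. It therefore suffices to study the output $\hat x$ of the modified run. Since $kd<N$, this output is independent of the lines of level $N$.

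We use the elementary inequality $\mathrm{kl}(s,t)\ge\lambda s-(e^\lambda-1)t$ with $\lambda=\frac12$ and $\lambda=-\log2$. It shows that, for either fidelity term and any set $I$ of rows,

$$g(\hat x)\ge\sum_{i\in I}\Big(\tfrac12(A\hat x)_i-b_i\Big). \tag{18}$$

If $\|\hat x\|_1\ge3$, then (18) gives $\Phi(\hat x)\ge\frac12$, and we are done.

Otherwise, the conditional mean of $U_N(\hat x)$ given $\hat x$ is at most $3/(m^2\gamma)=3NB/m$. By Markov's inequality, $U_N(\hat x)\le\frac18$ except with probability $24NB/m\le0.01$. Two cases remain.

- If $\sum_sH_s(\hat x)\le\frac14$, then $V_N(\hat x)\ge\frac18$, and so $f(\hat x)\ge1/(8N)$.
- If $\sum_sH_s(\hat x)>\frac14$, then the $NB$ distinct drawn rows carry mass at least $Bm\gamma/4=1/(4N)$. By (18),
$$g(\hat x)\ge\frac1{8N}-\frac{NB}m\ge\frac1{12N}.$$

Since $f,g\ge0$ and $\min\Phi=0$, the bound holds in every case. The total failure probability is at most $0.03$. ■

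## 6. Concluding Remarks

For the inverse problems that motivated [4], the question of acceleration has two answers. With a submodular regularizer, the rate $1/k^2$ holds up to logarithms, uniformly in the data. With an arbitrary convex regularizer, NoLips for the reverse term and penalized EM for the Poisson term are already optimal among separable proximal methods, again up to logarithms.

Some questions remain. Our upper bounds assume exact proximal steps, and we have not optimized their constants or logarithmic factors. The lower bound does not apply to methods that use an explicit formula for $f$. Finally, the usual isotropic discretization of total variation is not submodular, so its complexity is decided by neither result.
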